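\documentclass[10pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{^\star}

\title{A Short Proof of Linear Convergence for CentralVR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CentralVR is a variance-reduced stochastic gradient method whose correction terms change only once per epoch. De and Goldstein analyzed it using two lemmas on gradient differences and a second-moment estimate for the corrected gradient. In this paper, we give a shorter, self-contained proof of their theorem, with the same constants and step sizes. It rests on two observations: (i) one may assume that all component functions have the same minimizer, and (ii) each update is the midpoint of a plain gradient step and a mean-zero perturbation. We also close a gap. The original bound has different quantities on its two sides and cannot be iterated. A few more lines show that the error does decay at the stated rate.
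\end{abstract}

\section{Introduction}

Variance reduction (VR) methods are stochastic algorithms for finite-sum problems
\[
\min_{x\in\mathbb{R}^d} f(x), \qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).
\]
Like stochastic gradient descent (SGD), they sample one component $f_i$ per iteration. They then correct its gradient using gradients computed earlier, which lets them converge with a constant step size. The CentralVR method of De and Goldstein \cite{dg} holds these corrections fixed for a whole epoch, so that distributed workers seldom need to communicate. The main theorem of \cite{dg} asserts linear convergence for a single worker that samples with replacement. Our aim is to prove this theorem as simply as possible.

\subsection{Background}

The proof in \cite{dg} follows the pattern set by SVRG \cite{svrg} and SAGA \cite{saga}. One checks that the corrected gradient is unbiased, adds and subtracts the gradients $\nabla f_i(x\opt)$ at the minimizer, and estimates the second moment through bounds on gradient differences. Hofmann et al.\ \cite[Lemma 1]{hofmann} carry this out for one step with an arbitrary table of gradients, and Fareed and Lodhi \cite{fareed} give a compact recent account. The shortest earlier route to the theorem that we know is to prove that lemma, bound its table term by a second lemma \cite[Lemma 2]{dg}, and sum over an epoch.

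Two related analyses reach different conclusions. Raj and Stich \cite{raj} study $k$-SVRG, which also freezes its table, but refreshes it at an averaged point and uses step sizes of order $1/(\mu n+L)$. Zhu, Heath and Mitra \cite{zhu} obtain high-probability bounds for SAG and SAGA by bounding the age of the table. Neither result gives the constants of \cite{dg}.

Several of our ingredients are known. Johnson and Zhang \cite{svrg} subtract from $f_i$ its tangent plane at $x\opt$ in order to bound gradients by function values, and we use their one-line argument. Shifted objectives are the basis of the methods in \cite{zhou}, and Jiang and Stich \cite{jiang} point out that the shift gives the components a common minimizer. Writing a step as an average involving a longer step is familiar from averaged operators \cite{bc}. Here it does the job usually done by $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. Formulas for the expected table error like \eqref{table} below appear in \cite{fareed,raj}.

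\subsection{Contributions}

\begin{itemize}
\item First, we shorten the proof of the bound in \cite[Theorem 1]{dg}. The shift by tangent planes leaves the iterates unchanged, so we apply it to the whole problem at the outset. The update then splits into a gradient step, bounded for each index without any probability, and a perturbation, whose mean square is given by an identity. The resulting one-step inequality is the familiar one, but less is needed to reach it (Table \ref{compare}).

\item Second, we deduce linear convergence. The bound in \cite{dg} averages $f$ over the \emph{iterates} of an epoch on its left side, and over the \emph{table} on its right side. These averages agree under permutation sampling. They differ under sampling with replacement, which is what the theorem assumes. We show that a term discarded in \cite{dg} makes up for this, with no loss in the rate.
\end{itemize}

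\begin{table}[h!]
\centering
\caption{Ingredients of the One-Epoch Bound}
\label{compare}
\begin{tabular}{|l|c|c|}
\hline
 & Proof via \cite{dg} or \cite{hofmann} & This paper\\
\hline
Gradients $\nabla f_i(x\opt)$ & carried through the estimates & removed at the outset\\
\hline
Bounds on gradients & two lemmas on differences & one line, \eqref{basic}\\
\hline
Lipschitz inequality for $\nabla f_i$ & used for the table term & not used\\
\hline
Moments of the corrected gradient & first and second & not computed\\
\hline
\end{tabular}
\end{table}

\section{CentralVR Algorithm}

The method maintains an iterate and a table of $n$ points, of which only the gradients need to be stored. We allow any starting point $x_1^0$ and any initial table $\tilde x_0^1,\dots,\tilde x_0^n$. If these are produced by a pass of SGD, as in \cite{dg}, we condition on that pass.

For $m\ge0$, epoch $m+1$ consists of the steps $k=0,\dots,n-1$ given by
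\begin{equation}\label{update}
x_{m+1}^{k+1}=x_{m+1}^k-\eta\Big(\nabla f_{i_k}(x_{m+1}^k)-\nabla f_{i_k}(\tilde x_m^{i_k})+\overline g_m\Big),
\qquad
\overline g_m:=\frac1n\sum_{j=1}^n\nabla f_j(\tilde x_m^j).
\end{equation}
Each $i_k$ is uniform on $\{1,\dots,n\}$ and independent of all earlier draws. The next epoch starts at $x_{m+2}^0=x_{m+1}^n$. The new table entry $\tilde x_{m+1}^j$ is $x_{m+1}^k$ for the last $k$ with $i_k=j$, or $\tilde x_m^j$ if $j$ was not drawn. We write the averages of $f$ over the epoch and over the table as
\[
\overline{f(x_{m+1})}:=\frac1n\sum_{k=0}^{n-1}f(x_{m+1}^k),
\qquad
\overline{f(\tilde x_m)}:=\frac1n\sum_{j=1}^n f(\tilde x_m^j).
\]

\section{Convergence Analysis}

Our assumptions are those of \cite{dg}. Each $f_i$ is differentiable, and there are constants $0<\mu\le L$ such that, for all $x$ and $y$,
\begin{equation}\label{assume}
\frac\mu2\|x-y\|^2\le f_i(x)-f_i(y)-\nabla f_i(y)^T(x-y)\le\frac L2\|x-y\|^2 .
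\end{equation}
Let $x\opt$ be the minimizer of $f$, and let $\E_m$ denote expectation given the first $m$ epochs. The following theorem is proved in Section \ref{proofs}.

\begin{theorem}\label{main}
Let $0<\eta<1/(2L)$, put
\[
c:=2n\eta(1-2L\eta),\qquad
\alpha:=\max\Big(1-\eta\mu,\ \frac{2L^2\eta}{\mu(1-2L\eta)}\Big),
\]
and suppose that $\alpha<1$. Then for every $m\ge0$,
\begin{equation}\label{epoch}
\E_m\Big[\|x_{m+2}^0-x\opt\|^2+c\big(\overline{f(x_{m+1})}-f(x\opt)\big)\Big]
\le\alpha\Big(\|x_{m+1}^0-x\opt\|^2+c\big(\overline{f(\tilde x_m)}-f(x\opt)\big)\Big).
\end{equation}
Moreover, the convergence is linear with rate $\alpha$:
\begin{equation}\label{linear}
\E\Big[\|x_{m+2}^0-x\opt\|^2+c\big(\overline{f(x_{m+1})}-f(x\opt)\big)\Big]
\le2\alpha^{m+1}\Big(\|x_1^0-x\opt\|^2+c\big(\overline{f(\tilde x_0)}-f(x\opt)\big)\Big).
\end{equation}
\end{theorem}

Inequality \eqref{epoch} is the bound of \cite[Theorem 1]{dg}, where the expectation is left out of the statement but appears in the proof. Inequality \eqref{linear} makes precise the claim of linear convergence that accompanies it.

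\subsubsection*{Remark on Step Sizes}
The hypotheses on $\eta$ are equivalent to $0<\eta<\frac{\mu}{2L(L+\mu)}$, which is the range given in \cite{dg}. Since $\mu\le L$, they imply $\eta\mu<1/4$, and so $\alpha>3/4$.

\section{Conclusion}

CentralVR behaves identically on a given problem and on a shifted problem whose components share a minimizer. On the shifted problem, its one-epoch bound comes from averaging two elementary estimates. This also explains the constants: the factor $1-2L\eta$ is that of a plain gradient step of size $2\eta$. As in \cite{dg}, the theorem concerns a single worker sampling with replacement, and makes no claim about permutation sampling or the distributed variants.

\section{Proofs of Technical Results}\label{proofs}

\subsection{Lemma}

\begin{lemma}\label{shift}
In proving Theorem \ref{main}, we may assume that $x\opt=0$ and that, for all $i$ and $x$,
\begin{equation}\label{basic}
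f_i(0)=0,\qquad f_i(x)\ge\frac\mu2\|x\|^2,\qquad
\|\nabla f_i(x)\|^2\le2Lf_i(x)\le L^2\|x\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Translate so that $x\opt=0$, and subtract $f_i(0)+\nabla f_i(0)^Tx$ from each $f_i$. This preserves \eqref{assume}, and it changes $f$ only by a constant because $\nabla f(0)=0$. It also preserves the update \eqref{update}: the shift cancels between the first two gradients and averages to zero in $\overline g_m$. Now \eqref{assume} with $y=0$ reads $\frac\mu2\|x\|^2\le f_i(x)\le\frac L2\|x\|^2$. The remaining inequality follows from the upper bound in \eqref{assume}:
\[
0\le f_i\big(x-\tfrac1L\nabla f_i(x)\big)\le f_i(x)-\tfrac1{2L}\|\nabla f_i(x)\|^2. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We normalize as in Lemma \ref{shift}. Fix $m$, write $x^k$ for $x_{m+1}^k$, and let $T_m:=\frac1n\sum_j\|\tilde x_m^j\|^2$.

\begin{proof}[Proof of \eqref{epoch}]
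With $x=x^k$ and $i=i_k$, the iterate $x^{k+1}$ is the midpoint of
\[
u=x-2\eta\nabla f_i(x)
\qquad\text{and}\qquad
w=x+2\eta\big(\nabla f_i(\tilde x_m^i)-\overline g_m\big).
\]
Let $\E_i$ denote the average over this one draw. Strong convexity gives $\nabla f_i(x)^Tx\ge f_i(x)+\frac\mu2\|x\|^2$, and $w-x$ has mean zero. Hence, by \eqref{basic},
\begin{align*}
\|u\|^2&\le(1-2\eta\mu)\|x\|^2-4\eta(1-2L\eta)f_i(x),\\
\E_i\|w\|^2&=\|x\|^2+4\eta^2\big(\E_i\|\nabla f_i(\tilde x_m^i)\|^2-\|\overline g_m\|^2\big)\le\|x\|^2+4L^2\eta^2T_m .
\end{align*}
The squared norm is convex, so averaging these two lines yields
\begin{equation}\label{step}
\E_i\|x^{k+1}\|^2+\frac cn f(x^k)\le(1-\eta\mu)\|x^k\|^2+2L^2\eta^2T_m .
\end{equation}
Put $r_k:=\E_m\|x^k\|^2$, $S:=\sum_{k=1}^{n-1}r_k$ and $F:=\E_m\overline{f(x_{m+1})}$. Apply $\E_m$ to \eqref{step} and sum over $k=0,\dots,n-1$. By the definition of $\alpha$,
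\begin{equation}\label{sum}
r_n+cF+\eta\mu S\le(1-\eta\mu)r_0+2nL^2\eta^2T_m\le\alpha\Big(r_0+\frac{c\mu}2T_m\Big).
\end{equation}
Since $S\ge0$ and $\frac\mu2T_m\le\overline{f(\tilde x_m)}$, this proves \eqref{epoch}.
\end{proof}

This recovers the inequality established in \cite{dg}. To pass to many epochs, we use the spare term $\eta\mu S$.

\begin{proof}[Proof of \eqref{linear}]
If $n=1$, then $w=x$, so \eqref{step} holds without its last term and can be iterated directly to give \eqref{linear}.

Let $n\ge2$ and $q:=1-1/n$. Then $q^{n-1}\le1/2$ by Bernoulli's inequality, and $q^n\le1/e<3/8<\alpha/2$. Index $j$ is drawn for the last time at step $k$ with probability $q^{n-1-k}/n$. This event depends only on $i_k,\dots,i_{n-1}$, so it is independent of $x^k$. With the remaining probability $q^n$, entry $j$ is unchanged. Therefore
\begin{equation}\label{table}
\E_mT_{m+1}=q^nT_m+\frac1n\sum_{k=0}^{n-1}q^{n-1-k}r_k
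\le\frac\alpha2T_m+\frac{r_0+S}{2n}+\frac S{2n}.
\end{equation}
Multiply by $c\mu$. Since $\frac{\mu}{2n}(r_0+S)\le F$ by \eqref{basic}, and $c\le2n\eta$, we obtain
\[
c\mu\,\E_mT_{m+1}\le\frac{\alpha c\mu}2T_m+cF+\eta\mu S .
\]
Adding this to \eqref{sum} shows that $V_m:=\|x_{m+1}^0\|^2+c\mu T_m$ satisfies $\E_mV_{m+1}\le\alpha V_m$. By \eqref{sum} again, the left side of \eqref{linear} is at most $\alpha\,\E V_m\le\alpha^{m+1}V_0$. Finally, \eqref{basic} gives $V_0\le\|x_1^0\|^2+2c\,\overline{f(\tilde x_0)}$, and \eqref{linear} follows.
\end{proof}

\end{document}
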